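# On nonparametric mixture estimation below the clustering threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the components of a nonparametric mixture when each observation comes with a $d$-dimensional covariate whose center depends on the hidden label. If the centers have size $\Delta$, clustering the covariates requires on the order of $d/\Delta^4$ observations. We determine, for every compact class of mixtures, how many observations are needed to estimate the components. Each class has an *order* $k$, the number of edges of the trees needed to identify it. When $k$ is finite, consistent estimation is possible if and only if $n\gg(d/\Delta^4)^{k/(k+1)}$. When $k$ is infinite, $n$ must be at least of order $d/\Delta^4$. Every positive order occurs, and the order is finite whenever the centers are affinely independent. The thresholds are proved for Gaussian noise, and persist for arbitrarily dependent sub-exponential noise when $\Delta\to\infty$. The lower bounds follow from a comparison of the covariates with a subcritical random graph. For linearly independent Hölder components we also obtain the minimax $L_1$-rate, without logarithmic loss.

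## 1 Introduction

A population made of $M$ groups is commonly described by a finite mixture. The density of the variable of interest $Y$ is then
$$f=\sum_{i=1}^M\alpha_if_i,\tag{1.1}$$
where $\alpha_i$ is the weight of group $i$ and $f_i$ its density. Without parametric assumptions, the $f_i$ cannot be recovered from $f$. Identifiability is restored by three conditionally independent measurements (Hall and Zhou, 2003; Allman et al., 2009; Bonhomme et al., 2016). A covariate with an unrestricted distribution yields only partial identification (Henry et al., 2014).

Auray, Klutchnikoff and Rouvière (2015) use a covariate $X$ whose distribution has a cluster structure. They cluster the covariates and compute a kernel estimate on each cluster. Up to an exponentially small term, the $L_1$-risk of this two-step method exceeds that of an oracle knowing the labels by at most a multiple of the maximal misclassification error $\varphi_n$. Their result reduces the problem to clustering, which is now well understood (see for instance Klutchnikoff et al., 2022). For Gaussian clusters at distance of order $\Delta$ in $\mathbb R^d$, the misclassification error can be made to vanish when $\Delta\to\infty$ and
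$$\lambda=\frac{n\Delta^4}{d}\to\infty$$
(Giraud and Verzelen, 2019; Ndaoud, 2022). When $\lambda\to0$, no clustering does better than chance.

The goal, however, is to estimate the $f_i$, and the labels are only a means. We ask when covariates suffice for this goal, whatever the method. The answer is a sequence of thresholds $n\lambda^k\asymp1$, $k=1,2,\dots$, all polynomially below the clustering threshold. The reason is that the covariates carry no more information than a signed random graph on the observations with mean degree of order $\lambda$. Such a graph is a forest, and trees with $k$ edges appear in it when $n\lambda^k\asymp1$ (Erdős and Rényi, 1960). Conversely, the information carried by these trees can be extracted from the covariates by simple statistics.

It is known that some functionals can be estimated in high dimension when the parameter cannot. Dicker (2014) and Verzelen and Gassiat (2018) treat the signal-to-noise ratio in regression. The closest work is that of Kong and Valiant (2018), who estimate the unexplained variance from sublinear samples. They use statistics indexed by paths, with variances of the same form as ours, and prove matching lower bounds for that functional. Graph-indexed polynomials are also central to low-degree analyses of estimation (Montanari and Wein, 2025; Carpentier and Verzelen, 2026) and of testing between two planted models (Rush et al., 2023; Skeja et al., 2026). Those lower bounds concern polynomial procedures, while ours hold for all estimators. Wee and Mao (2025) show that counting two-edge paths is optimal for detecting planted matchings. Finally, we borrow the comparison with an erasure channel from Polyanskiy and Wu (2020); see also Abbe and Boix-Adserà (2020). They use it to rule out the recovery of labels from conditionally independent pairwise observations. To our knowledge, the reduction of covariates to such a graph and the resulting classification of all classes of mixtures are new.

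Section 2 presents the model and the main results. Section 3 computes the order of several classes and gives minimax rates. Section 4 concludes, and all proofs are in Section 5.

## 2 Estimation without clustering

### 2.1 The statistical problem

Fix $M\ge2$. The label $I\in\{1,\dots,M\}$ has law $\alpha$, with all $\alpha_i>0$. Given $I=i$, the real variable $Y$ has density $f_i$. The covariate is
$$X=\mu_I+\xi\in\mathbb R^d,\qquad \mu_i^\top\mu_j=\Delta^2G_{ij},$$
where $d\ge M$, $\Delta\ge1$, and $G$ is positive semidefinite with diagonal entries at most $1$. We observe $n$ independent copies $(Y_\ell,X_\ell)$ of $(Y,X)$. Both $d$ and $\Delta$ are known and may depend on $n$. We write $\lambda=n\Delta^4/d$ and $\bar\lambda=\min(\lambda,1)$.

The parameter $\theta=(\alpha,G,f_1,\dots,f_M)$ is unknown, and so is the orientation of the centers. It ranges over a class $\Theta$, which is compact when densities are compared in $L_1$. We consider two models for the noise.

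* **Gaussian model.** $\xi\sim N(0,\mathrm{Id})$ is independent of $(I,Y)$.
* **General model.** $(\mathbb E|v^\top\xi|^q)^{1/q}\le bq$ for all unit vectors $v$ and all $q\ge1$, where $b\ge2$ is fixed. The joint law of $(\xi,I,Y)$ is otherwise arbitrary.

The target is the mixing measure $\nu_\theta=\sum_i\alpha_i\delta_{f_i}$. Let $W$ be the Wasserstein distance of order one with cost $\|\cdot\|_1$. The minimax risk is
$$R_n=\inf_{\hat\nu}\sup\mathbb E\,W(\hat\nu,\nu_\theta),$$
the supremum being over all laws of the model with $\theta\in\Theta$. Throughout, $c$ and $C$ denote positive constants that do not depend on $n$, $d$, $\Delta$ or the law in the model.

### 2.2 Discussion on the model

The general model contains the Gaussian one. As in Auray et al. (2015), it does not assume that $X$ and $Y$ are independent given $I$. It covers Laplace noise, covariances that vary with the group, and responses computed from the covariate itself.

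For lower bounds we orient the centers at random. Let $z_1,\dots,z_M\in\mathbb R^M$ have Gram matrix $G$, and let $O$ be uniform among $d\times M$ matrices with orthonormal columns. We denote by $P_\theta$ the law of the sample in the Gaussian model with $\mu_i=\Delta Oz_i$. The next statement makes precise the known failure of clustering for small $\lambda$.

**Proposition 2.1.** *Let $\hat I_1,\dots,\hat I_n\in\{0,\dots,M\}$ be any labels computed from $X_1,\dots,X_n$. With centers oriented at random as above,*
$$\mathbb E\max_{i,j}\Big|\frac1n\sum_{\ell}\mathbb 1_{\hat I_\ell=j}\,(\mathbb 1_{I_\ell=i}-\alpha_i)\Big|\le C(\sqrt\lambda+n^{-1/2}).$$

Thus, when $\lambda\to0$, every cluster containing a positive fraction of the sample has the composition of the whole population. For some orientation, $\varphi_n=\max_\ell\mathbb P(\hat I_\ell\ne I_\ell)$ is at least $1-\max_i\alpha_i-o(1)$ under every relabelling.

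### 2.3 Tree densities and the main result

Let $T=(V,E)$ be a tree. Its *tree density* is the function of $y\in\mathbb R^V$ given by
$$t_T^\theta(y)=\sum_{i\in\{1,\dots,M\}^V}\ \prod_{v\in V}\alpha_{i_v}f_{i_v}(y_v)\prod_{vw\in E}G_{i_vi_w}.$$
The tree with no edge gives the mixture density (1.1).

The *order* of $\Theta$ is the least $k$ with the following property: if $\theta,\theta'\in\Theta$ have the same tree densities for all trees with at most $k$ edges, then $\nu_\theta=\nu_{\theta'}$. It is infinite if there is no such $k$.

**Theorem 2.1.** *Let $\Theta$ be a compact class of order $k$.*

1. *If $k<\infty$, then in the Gaussian model*
$$R_n\to0\iff n\lambda^k\to\infty\iff n\gg(d/\Delta^4)^{k/(k+1)}.$$
2. *If $k<\infty$ and $\Delta\to\infty$, the same equivalence holds in the general model.*
3. *If $k=\infty$, there is $c>0$ such that, in both models, $R_n\ge c$ whenever $\lambda\le c$.*

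For a class of finite order, the components can therefore be estimated in a polynomially wide range of sample sizes where the two-step method fails. For a class of infinite order, no method improves on the scale $d/\Delta^4$ of clustering.

The theorem rests on two results. The first shows that tree densities can be estimated. For functions $u_v$ bounded by $1$, put $t_T^\theta(u)=\int t_T^\theta(y)\prod_vu_v(y_v)\,dy$. Suppose $T$ has $k$ edges and $n>k$. Take disjoint blocks $B_v$, $v\in V$, of $N=\lfloor n/(k+1)\rfloor$ observations. Set $\tilde X_\ell=(X_\ell+\sqrt{-1}\,\zeta_\ell)/\Delta$, where the $\zeta_\ell$ are independent standard Gaussian vectors, and define
$$\hat t_T(u)=\operatorname{Re}\ N^{-(k+1)}\sum_{(\ell_v)\in\prod_vB_v}\ \prod_{v}u_v(Y_{\ell_v})\prod_{vw\in E}\tilde X_{\ell_v}^\top\tilde X_{\ell_w}.$$
The imaginary noise removes the Gaussian bias, as in Stefanski (1989). Summing from the leaves to the root computes $\hat t_T(u)$ in $O(nd)$ operations.

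**Proposition 2.2.** *In both models, $\operatorname{Var}\hat t_T(u)\le C/(n\bar\lambda^k)$. The bias is zero in the Gaussian model and at most $C/\Delta$ in the general model.*

The second result shows that, for small $\lambda$, the data contain no other information. Attach independent copies $(I_v,Y_v)$ of $(I,Y)$ to the vertices of $T$. Attach to the edges $vw$ conditionally independent signs with means $G_{I_vI_w}/2$. Let $Q_T^\theta$ be the law of the $Y_v$ and the signs. With $\rho(P,P')=\int\sqrt{dP\,dP'}$ the Hellinger affinity, put
$$\eta_k(\theta,\theta')=\max_{T\text{ with }k\text{ edges}}\big(1-\rho(Q_T^\theta,Q_T^{\theta'})\big).$$
Expanding the product over edges expresses the density of $Q_T^\theta$ through the tree densities of subtrees of $T$. Hence $\eta_k=0$ when the tree densities of $\theta$ and $\theta'$ agree up to $k$ edges.

**Theorem 2.2.** *There are $c,C>0$, depending only on $M$, such that the following holds. If $\lambda\le c$ and $\theta,\theta'$ have the same mixture density $f$, then*
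$$\mathrm{TV}(P_\theta,P_{\theta'})\le\sqrt{1-e^{-D}}+C\sqrt\lambda,\qquad D=n\sum_{k\ge1}(C\lambda)^k\,\eta_k(\theta,\theta').$$

## 3 Classes of mixtures

### 3.1 The order of some classes

**Proposition 3.1.**

1. *If, throughout $\Theta$, the centers are affinely independent and the $f_i$ linearly independent, the order is at most $2$.*
2. *If, throughout $\Theta$, the centers are affinely independent, the order is at most $4M(M-1)$, whatever the $f_i$.*
3. *If $G=\mathrm{Id}$ throughout $\Theta$, the order is at most $M-1$, and this value is attained.*
4. *There is a class of infinite order with $M=3$ and distinct centers.*
5. *There is an integer $k_0(M)$ such that every finite order is at most $k_0(M)$. Every class of infinite order contains $\theta,\theta'$ with $\nu_\theta\ne\nu_{\theta'}$ whose tree densities all agree.*

By part 3, each of the exponents $1/2,\,2/3,\,3/4,\dots$ occurs in Theorem 2.1. By part 2, clustering is never necessary when the centers are affinely independent.

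### 3.2 A kernel density estimate with signed weights

For $s,L,\kappa>0$, let $\Theta(s,L,\kappa)$ be the class defined by the following conditions:

* $\alpha_i\ge\kappa$ for all $i$, and $G+\mathbf 1\mathbf 1^\top\succeq\kappa\,\mathrm{Id}$;
* each $f_i$ vanishes outside $[0,1]$ and belongs to the Hölder ball on $\mathbb R$ of smoothness $s$ and radius $L$;
* $\|\sum_ix_if_i\|_1\ge\kappa|x|$ for all $x\in\mathbb R^M$.

We take $L$ large and $\kappa$ small in terms of $M$ and $s$.

We keep a kernel estimate, but replace the predicted labels by signed weights. Let $U(y)$ be the vector of indicators of $J$ equal bins of $[0,1]$, with $J$ a large constant. Let $K_h(t,y)=K((t-y)/h)/h$, where $K$ is a bounded kernel of order $\lfloor s\rfloor$ supported in $[-1,1]$. Set
$$\hat f_i(t)=\frac1n\sum_\ell\omega_{i\ell}K_h(t,Y_\ell),\qquad\omega_{i\ell}=\frac1{n-1}\sum_{m\ne\ell}\Big(1+\frac{X_\ell^\top X_m}{\Delta^2}\Big)\hat\gamma_i^\top U(Y_m).\tag{3.1}$$
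The vectors $\hat\gamma_i$ are computed from trees with at most two edges, as described in Section 5.6. The weight $\omega_{i\ell}$ is a very noisy but nearly unbiased substitute for $\mathbb 1_{I_\ell=i}/\alpha_i$. Signed weights of this kind are classical when the mixing probabilities of the observations are known (Maiboroda and Sugakova, 2012).

**Theorem 3.1.** *Let $\Theta=\Theta(s,L,\kappa)$, and let $\pi$ range over permutations. In the Gaussian model, uniformly in $n$, $d$ and $\Delta$,*
$$\inf_{\hat f}\sup\mathbb E\min_\pi\max_i\|\hat f_{\pi(i)}-f_i\|_1\asymp\min\Big\{1,\ (n\bar\lambda)^{-\frac s{2s+1}}+(n\bar\lambda^2)^{-\frac12}\Big\},$$
$$\inf_{\hat\alpha}\sup\mathbb E\min_\pi\max_i|\hat\alpha_{\pi(i)}-\alpha_i|\asymp\min\big\{1,\ (n\bar\lambda^2)^{-\frac12}\big\}.$$
*When $n\bar\lambda^2\ge3$, the first rate is attained by (3.1) with $h=(n\bar\lambda)^{-1/(2s+1)}$. In the general model, $R_n\to0$ if and only if*
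$$\Delta^2\gg1+d^{1/2}n^{-3/4}.$$

The last condition should be compared with $\Delta^2\gg1+d^{1/2}n^{-1/2}$, which accurate clustering requires. In the first rate, $n\bar\lambda$ counts edges, which determine the span of the components. The quantity $n\bar\lambda^2$ counts two-edge paths, which locate the components within that span. A similar two-term structure appears for hidden Markov models in Abraham et al. (2023).

## 4 Conclusion

For covariates following a location mixture, the sample size needed to estimate the components is governed by one integer, the order of the class. The misclassification error plays no role unless this order is infinite.

Several questions remain open. The largest order for affinely independent centers is only located between $M-1$ and $4M(M-1)$. For classes of infinite order we do not determine the critical value of $\lambda$. The estimators use $\Delta$ and the class $\Theta$, and we do not study adaptation.

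## 5 Proofs

We use the standard inequalities $\mathrm{TV}^2\le1-\rho^2\le2(1-\rho)$, $1-\rho\le\mathrm{KL}\le\chi^2$ and $2\,\mathrm{TV}^2\le\mathrm{KL}$. We also use the lemmas of Le Cam and Assouad (Tsybakov, 2009, Chapter 2). Put $p=1+d/\Delta^4$, so that $p/n\le2/\bar\lambda$.

### 5.1 Proof of Proposition 2.2

For $x\in\mathbb C^d$ let $\|x\|_*=(\max_i|\mu_i^\top x|+|x|)/\Delta\le2|x|$. For each fixed $q\ge2$, the moment assumption gives
$$\|(\tilde X-\mu_I/\Delta)^\top x\|_{L_q}\le C|x|/\Delta,\qquad\|\tilde X^\top x\|_{L_q}\le C\|x\|_*,\qquad\big\|\|\tilde X\|_*\big\|_{L_q}\le C\sqrt p.\tag{5.1}$$
The last bound uses $\||\xi|\|_{L_q}\le C\sqrt d$, which follows from Minkowski's inequality.

Let $F=\prod_vu_v(Y_v)\prod_{vw\in E}\tilde X_v^\top\tilde X_w$, with independent observations at the vertices. For $A\subset V$, let $F_A$ be the conditional expectation of $F$ given the observations in $A$. Hoeffding's decomposition gives
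$$\operatorname{Var}\hat t_T(u)\le\sum_{A\ne\emptyset}N^{-|A|}\,\mathbb E|F_A|^2.$$

Fix $A$ and root $T$ at a vertex $o\in A$. Starting from the leaves, define for $v\ne o$
$$m_v=u_v(Y_v)\,\tilde X_v\prod_{w\text{ child of }v}\tilde X_v^\top m_w\qquad\text{if }v\in A.$$
If $v\notin A$, let $m_v$ be the expectation of this expression over the observation at $v$, with the $m_w$ held fixed. By multilinearity, $F_A=u_o(Y_o)\prod_w\tilde X_o^\top m_w$, the product being over the children of $o$.

Condition on the vectors $m_w$ of the children of a vertex, and apply Hölder's inequality with (5.1).

* If $v\notin A$, testing $m_v$ against unit vectors gives $\|m_v\|_*\le2|m_v|\le C\prod_w\|m_w\|_*$.
* If $v\in A\setminus\{o\}$, the conditional mean of $\|m_v\|_*^2$ is at most $Cp\prod_w\|m_w\|_*^2$.
* At the root, the conditional mean of $|F_A|^2$ is at most $C\prod_w\|m_w\|_*^2$.

Vectors coming from different children are independent. By induction, $\mathbb E|F_A|^2\le Cp^{|A|-1}$. The variance is thus at most $C\sum_{a=1}^{k+1}n^{-a}p^{a-1}\le C/(n\bar\lambda^k)$.

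In the Gaussian model, the law of $\xi+\sqrt{-1}\,\zeta$ is invariant under multiplication by unit complex numbers. Hence $\mathbb E[P(\tilde X)\mid I,Y]=P(\mu_I/\Delta)$ for every polynomial $P$ in the coordinates of $\tilde X$. This gives $\mathbb EF=t_T^\theta(u)$.

In the general model, run the recursion with $A=\emptyset$ and any root, taking an expectation at the root as well. The $m_v$ are then deterministic and bounded. By induction, Hölder's inequality and the first bound in (5.1), replacing every $\tilde X_v$ by $\mu_{I_v}/\Delta$ changes each $m_v$, and $\mathbb EF$, by at most $C/\Delta$. After this replacement, $\mathbb EF$ equals $t_T^\theta(u)$. ∎

### 5.2 Proof of Theorem 2.2

Let $\tau=\Delta^2/d$ and $Z_\ell=z_{I_\ell}$, so that $|Z_\ell|\le1$. Since $\Delta\ge1$,
$$nd\tau^2=\lambda,\qquad n\tau\le\lambda,\qquad n\le\lambda d.$$
We take $c$ small, and in particular $\lambda\le1/2$. Given the labels, the $Y_\ell$ are independent of all other variables below. In Steps 1 to 3 it therefore suffices to compare conditional laws given the labels.

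**Step 1: Gaussian centers.** Let $\Gamma$ be a $d\times M$ standard Gaussian matrix. Write $\Gamma=\sqrt d\,OH$ with $H=(\Gamma^\top\Gamma/d)^{1/2}$. Then $O$ is uniform, and
$$\mathbb E\|H-\mathrm{Id}\|_F^2\le\mathbb E\|H^2-\mathrm{Id}\|_F^2=M(M+1)/d.$$
Replace the centers $\Delta Oz_i$ by $\sqrt\tau\,\Gamma z_i=\Delta OHz_i$. Given $\Gamma$ and the labels, the Kullback–Leibler divergence between the two samples is at most $n\Delta^2\|H-\mathrm{Id}\|_F^2/2$. Its mean is at most $Cn\tau\le C\lambda$. So the replacement costs $C\sqrt\lambda$ in total variation.

Let $\mathbf Z$ be the $n\times M$ matrix with rows $Z_\ell^\top$. Given the labels, the matrix $(X_1,\dots,X_n)$ now has $d$ independent rows with law $N(0,\mathrm{Id}+\tau\mathbf Z\mathbf Z^\top)$.

**Step 2: sequential regression.** Put $\Sigma_\ell=\sum_{m<\ell}Z_mZ_m^\top$. By Gaussian conditioning, given the labels and $X_1,\dots,X_{\ell-1}$, the vector $X_\ell$ has law $N(\sum_{m<\ell}\beta_{\ell m}X_m,\ \sigma_\ell^2\,\mathrm{Id})$, where
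$$\beta_{\ell m}=\tau Z_\ell^\top(\mathrm{Id}+\tau\Sigma_\ell)^{-1}Z_m,\qquad\sigma_\ell^2=1+\tau Z_\ell^\top(\mathrm{Id}+\tau\Sigma_\ell)^{-1}Z_\ell\in[1,1+\tau].$$
Let $\Sigma=\sum_i\alpha_iz_iz_i^\top$. For $r\ge1$ and independent $J_1,J_2,\dots$ with law $\alpha$, put
$$G^{(r)}_{ij}=z_i^\top\Sigma^{r-1}z_j=\mathbb E\big[G_{iJ_1}G_{J_1J_2}\cdots G_{J_{r-1}j}\big]\in[-1,1].\tag{5.2}$$
Define a *modified process* by replacing $\sigma_\ell$ by $1$ and $\beta_{\ell m}$ by
$$\bar\beta_{\ell m}=\tau\sum_{r=1}^n\big(-(\ell-1)\tau\big)^{r-1}G^{(r)}_{I_\ell I_m}.$$
This is a truncated series for $\tau Z_\ell^\top(\mathrm{Id}+\tau(\ell-1)\Sigma)^{-1}Z_m$. The resolvent identity gives
$$|\beta_{\ell m}-\bar\beta_{\ell m}|\le\tau^2\|\Sigma_\ell-(\ell-1)\Sigma\|_F+2\tau\lambda^n,$$
and $\mathbb E\|\Sigma_\ell-(\ell-1)\Sigma\|_F^2\le n$. By the chain rule, the mean Kullback–Leibler divergence of the process of Step 1 from the modified one is at most
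$$\frac{nd\tau^2}4+\frac{d(1+n\tau)}2\sum_{m<\ell}\mathbb E|\beta_{\ell m}-\bar\beta_{\ell m}|^2\le\frac\lambda4+dn^2(2n\tau^4+8\tau^2\lambda^{2n})\le C\lambda.$$

**Step 3: pairwise observations.** For $e=(\ell,m,r)$ with $m<\ell$ and $1\le r\le n$, put
$$g_e=2^{-r}G^{(r)}_{I_\ell I_m},\qquad\varepsilon_r^2=(68\lambda)^r/n,\qquad V_e=\varepsilon_rg_e+N_e,$$
where the $N_e$ are independent standard normal variables. We simulate the covariates from $(V_e)$ without using $\theta$ or the labels.

Let $c_{\ell r}=2^r\tau(-(\ell-1)\tau)^{r-1}/\varepsilon_r$. The sum $\sum_rc_{\ell r}V_{(\ell,m,r)}$ has conditional mean $\bar\beta_{\ell m}$. Its conditional variance is
$$\sum_rc_{\ell r}^2\le\frac1d\sum_{r\ge1}17^{-r}\lambda^{r-1}\le\frac1{16d}.$$
Adding independent noise, we obtain conditionally independent variables $B_{\ell m}\sim N(\bar\beta_{\ell m},1/(16d))$.

Write $\mathbf X_\ell=(X_1,\dots,X_{\ell-1})$ and $B_\ell=(B_{\ell m})_{m<\ell}$. With fresh standard Gaussian vectors $\zeta_\ell$, set recursively
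$$X_\ell=\mathbf X_\ell B_\ell+\Big(\mathrm{Id}-\frac{\mathbf X_\ell\mathbf X_\ell^\top}{16d}\Big)_+^{1/2}\zeta_\ell.$$
As long as $\|\mathbf X_\ell\|_{\rm op}\le4\sqrt d$, this is exactly the transition of the modified process.

For the process of Step 1, $\|\mathbf X_{n+1}\|_{\rm op}$ is at most $\sqrt2$ times the norm of a $d\times n$ standard Gaussian matrix. That norm exceeds $\sqrt d+\sqrt n+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001). As $n\le d$, the bound $4\sqrt d$ fails with probability at most $e^{-0.3d}\le C/d\le C\lambda$. By Step 2, it fails with probability at most $C\sqrt\lambda$ for the modified process. The simulation is therefore accurate to $C\sqrt\lambda$ in total variation.

Now let $S_e\in\{-1,1\}$ be conditionally independent given the labels, with means $g_e$. Replace $V_e$ by $V_e'=\varepsilon_rS_e+N_e$. With $S_e'$ a conditionally independent copy of $S_e$, the conditional $\chi^2$-divergence of $V_e'$ from $V_e$ equals
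$$\mathbb E\exp\big(\varepsilon_r^2(S_e-g_e)(S_e'-g_e)\big)-1\le C\varepsilon_r^4,$$
because the linear term has mean zero. These bounds sum to at most $C\lambda^2$.

Let $P'_\theta$ be the law of $((Y_\ell),(V_e'))$. We have shown that $P_\theta$ is within $C\sqrt\lambda$ of the image of $P'_\theta$ under a Markov kernel that does not depend on $\theta$. Hence
$$\mathrm{TV}(P_\theta,P_{\theta'})\le\mathrm{TV}(P'_\theta,P'_{\theta'})+C\sqrt\lambda.\tag{5.3}$$

**Step 4: erasures.** This is a Hellinger version of the comparison of Polyanskiy and Wu (2020). Let $S$ be a sign with mean $a$ under one hypothesis and $a'$ under another, and let $\varepsilon\le1$. With $\phi$ the standard normal density, $\varepsilon S+N$ has density
$$\phi(x)e^{-\varepsilon^2/2}\cosh(\varepsilon x)\,(1+a\tanh(\varepsilon x)).$$
For $|t|<1$ we have $(\sqrt{1+at}-\sqrt{1+a't})^2\le(a-a')^2t^2/(4(1-|t|))$. The two laws of $\varepsilon S+N$ therefore satisfy
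$$1-\rho\le\frac{(a-a')^2}8\int\phi(x)\sinh^2(\varepsilon x)e^{\varepsilon|x|}\,dx\le C_1\varepsilon^2\frac{(a-a')^2}8,$$
for an absolute constant $C_1\ge1$.

Suppose instead that $S$ is revealed with probability $q$ and erased otherwise. Then $1-\rho\ge q(a-a')^2/8$. So revealing $S$ with probability $q=C_1\varepsilon^2$ gives the smaller affinity, whatever $a$ and $a'$.

This remains true in the presence of other data $\omega$, provided the noise and the erasure are independent of $(S,\omega)$. Indeed, if $\omega$ has laws $\Lambda$ and $\Lambda'$, the joint affinity is the integral of the conditional affinity against $\sqrt{d\Lambda\,d\Lambda'}$. We apply the preceding bound to the conditional means $a(\omega)$ and $a'(\omega)$.

We may thus replace the $V_e'$ one at a time. Let $P''_\theta$ be the law of the experiment in which the $Y_\ell$ are observed and each $S_e$ is revealed independently, with probability $q_r=C_1\varepsilon_r^2\le(C_2\lambda)^r/n$. Then
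$$\rho(P'_\theta,P'_{\theta'})\ge\rho(P''_\theta,P''_{\theta'}).$$

**Step 5: counting trees.** View a revealed $e=(\ell,m,r)$ as an edge of *length* $r$ between $\ell$ and $m$. This defines a random multigraph on $\{1,\dots,n\}$, independent of the labels and with a law free of $\theta$. Given the multigraph, the data on different connected components are independent. So $\rho(P''_\theta,P''_{\theta'})$ is the expectation of the product of the affinities of the components.

The probability of a cycle, including a double edge, is at most $\sum_{j\ge2}(n\sum_rq_r)^j\le C\lambda^2$. An isolated vertex has affinity $1$, because $\theta$ and $\theta'$ have the same mixture density.

Consider a tree component of total length $k\ge1$. Subdividing each edge of length $r$ into $r$ edges gives a tree $T$ with $k$ edges. Starting from $Q_T^\theta$, discard the responses at the new vertices and multiply the signs along each subdivided edge. By (5.2), this produces the law of the data on the component. Its affinity is therefore at least $1-\eta_k$.

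Under $Q_T^\theta$ and $Q_T^{\theta'}$ the responses have the same law. Given the responses, each of the $2^k$ sign patterns has probability at least $4^{-k}$. Hence $1-\eta_k\ge2^{-k}$, which implies $1-\eta_k\ge\exp(-2^k\eta_k)$.

By Cayley's formula, the expected number of tree components of total length $k$ is at most
$$\sum_{a=1}^k\binom n{a+1}(a+1)^{a-1}\binom{k-1}{a-1}\frac{(C_2\lambda)^k}{n^a}\le n(C\lambda)^k.$$
Jensen's inequality now gives $\rho(P''_\theta,P''_{\theta'})\ge e^{-D/2}-C\lambda^2$, if the constant in $D$ is large enough. Thus $\mathrm{TV}(P'_\theta,P'_{\theta'})\le\sqrt{1-e^{-D}}+C\lambda$, and (5.3) concludes the proof. ∎

### 5.3 Proof of Proposition 2.1

We may assume $\lambda\le1/2$. By Step 1 above, we may also use Gaussian centers. Let $P^0$ be the law under which the labels are unchanged and the covariates are standard Gaussian, independent of the labels. The Kullback–Leibler divergence from $P^0$ is
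$$\frac d2\,\mathbb E\big[\operatorname{tr}(\tau\mathbf Z\mathbf Z^\top)-\log\det(\mathrm{Id}+\tau\mathbf Z\mathbf Z^\top)\big]\le\frac{dn^2\tau^2}4=\frac{n\lambda}4.$$
Let $\Xi$ be the maximum in the statement. Under $P^0$, Hoeffding's lemma applied given the covariates yields $\mathbb E^0e^{x\Xi}\le2M(M+1)e^{x^2/(8n)}$ for $x>0$. The Donsker–Varadhan inequality then gives
$$x\,\mathbb E\,\Xi\le n\lambda/4+\log(2M(M+1))+x^2/(8n).$$
Optimizing over $x$ proves the claim. ∎

### 5.4 Proof of Proposition 3.1

Put $\tilde G=G+\mathbf 1\mathbf 1^\top$. This matrix is invertible exactly when the centers are affinely independent. Expanding the product over edges shows that tree densities computed with $\tilde G$ are sums of products of ordinary tree densities of subtrees.

**Part 1.** Put $w_i=\sum_j\alpha_j\tilde G_{ij}f_j$. These functions are linearly independent. The trees with zero, one and two edges determine
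$$\sum_i\alpha_if_i,\qquad\sum_i\alpha_if_i\otimes w_i,\qquad\sum_i\alpha_i\,w_i\otimes f_i\otimes w_i.\tag{5.4}$$
By Kruskal (1977), a sum of $M$ rank-one three-way tensors whose three families of factors are linearly independent has a unique such decomposition, up to order and scaling. We apply this in the finite-dimensional span of the components of two parameters. Since $\int f_i=1$, the third expression determines the $f_i$ up to order. The first then determines $\alpha$, and the second determines $G$.

**Part 2.** We use the contraction idea of Lovász and Szegedy (2009). Suppose the tree densities of $\theta$ and $\theta'$ agree up to $4M(M-1)$ edges. Choose a bounded function $u$ whose integrals against the distinct densities among the $f_i$ and $f_i'$ are distinct. Put $a_i=\int uf_i$ and $\Pi=\tilde G\operatorname{diag}(\alpha)$, and define $a_i'$ and $\Pi'$ likewise. The polynomial
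$$\chi(x)=1-\det(\mathrm{Id}-x\Pi^{-1})\det(\mathrm{Id}-x\Pi'^{-1})$$
has degree at most $2M$ and no constant term. By the Cayley–Hamilton theorem, $\chi(\Pi)=\chi(\Pi')=\mathrm{Id}$.

Let $1\le m\le2M-1$. Take a center with $m-1$ paths attached, of lengths $r_1,\dots,r_{m-1}\in\{1,\dots,2M\}$. This tree has at most $4M(M-1)$ edges. Integrate its $\tilde G$-density against $u$ at the center and at the tips, and against $1$ elsewhere. The result is $\sum_i\alpha_ia_i\prod_j(\Pi^{r_j}a)_i$.

Combining these quantities with the coefficients of $\chi$ gives $\sum_i\alpha_ia_i^m=\sum_i\alpha_i'a_i'^m$. Two probability measures with at most $M$ atoms and the same first $2M-1$ moments coincide. By the choice of $u$, $\nu_\theta=\nu_{\theta'}$.

**Part 3.** If $G=\mathrm{Id}$, integrating the density of a tree with $m$ vertices against $u$ at every vertex gives $\sum_i(\int u\,\alpha_if_i)^m$. Choose $u$ to separate the distinct functions among the $\alpha_if_i$ and $\alpha_i'f_i'$. By Newton's identities, the values for $m\le M$ determine the multiset $\{\alpha_if_i\}$, and hence $\nu_\theta$.

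For sharpness, take $\alpha_i=1/M$ and $f_i=f_0+\cos(\vartheta+2\pi i/M)\,w$. Here $f_0$ is a density, $w\neq0$, $\int w=0$ and $|w|\le f_0$. For $m<M$, the sum $\sum_i\cos^m(\vartheta+2\pi i/M)$ does not depend on $\vartheta$. Neither do the densities of trees with at most $M-2$ edges. Yet $\vartheta=0$ and $\vartheta=\pi/M$ give different mixing measures.

**Part 4.** Take equal weights and centers $-\mu,0,\mu$. If $f_1=f_3$, then $\sum_j\alpha_jG_{ij}f_j=0$ for every $i$. Every tree with an edge has a leaf, so its density vanishes. A parameter with $f_1=f_3\ne f_2$ thus has the same tree densities as the one whose three components all equal $(2f_1+f_2)/3$.

**Part 5.** Given $\theta$ and $\theta'$, write all their components in a basis of a $2M$-dimensional subspace of $L_1$. The coefficients of $t_T^\theta-t_T^{\theta'}$ in the tensor basis are polynomials in $\alpha,\alpha',G,G'$ and the coordinates. These polynomials depend only on $M$ and $T$. By Hilbert's basis theorem, the ideal they generate is already generated by trees with at most $k_0(M)$ edges. Agreement up to $k_0(M)$ edges therefore implies agreement for all trees, and both claims follow. ∎

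### 5.5 Proof of Theorem 2.1

**Upper bounds.** Suppose $k<\infty$ and $n\lambda^k\to\infty$, so that $n\bar\lambda^k\to\infty$. Fix $\varepsilon>0$. Consider the moments $t_T^\theta(u)$ in which $T$ has at most $k$ edges and each $u_v$ is the indicator of a half-line. They are continuous in $\theta$ and determine the corresponding tree densities.

The set of pairs in $\Theta^2$ with $W(\nu_\theta,\nu_{\theta'})\ge\varepsilon$ is compact, and each such pair is separated by one of these moments. Hence there are finitely many moments and a number $\delta>0$ such that each such pair differs by at least $\delta$ in one of them.

Take a finite subset of $\Theta$ that is $\delta/4$-dense for these moments. Let $\hat\theta$ be its element closest to the estimates $\hat t_T(u)$ in the maximum norm. If all estimation errors are at most $\delta/4$, the moments of $\hat\theta$ and $\theta$ differ by at most $3\delta/4$. Then $W(\nu_{\hat\theta},\nu_\theta)<\varepsilon$.

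By Proposition 2.2, this event has probability tending to one uniformly, in the Gaussian model and also in the general model if $\Delta\to\infty$. Since $W\le2$, we get $\limsup R_n\le\varepsilon$.

**Lower bounds.** It suffices to treat the Gaussian model. Le Cam's lemma gives
$$R_n\ge\tfrac14W(\nu_\theta,\nu_{\theta'})\,\big(1-\mathrm{TV}(P_\theta,P_{\theta'})\big).$$

Suppose $k<\infty$ and $n\lambda^k$ is bounded along a subsequence. Then $k\ge1$ and $\lambda\to0$ along it. By the definition of the order, there are $\theta,\theta'\in\Theta$ with $\nu_\theta\neq\nu_{\theta'}$ and equal tree densities up to $k-1$ edges. For this pair, $D\le n\sum_{j\ge k}(C\lambda)^j$ is bounded for large $n$ in the subsequence. By Theorem 2.2, the total variation distance stays away from $1$, so $R_n\not\to0$.

If $k=\infty$, take the pair given by part 5 of Proposition 3.1. Then $D=0$, and the total variation distance is at most $C\sqrt\lambda\le1/2$ for small $\lambda$. ∎

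### 5.6 Proof of Theorem 3.1

**Upper bounds.** We may assume $n\bar\lambda^2\ge3$, since otherwise a constant estimator suffices. Let $a_i=\mathbb E[U(Y)\mid I=i]$, and let $A$ be the matrix with columns $a_i$. Each $f_i$ is within $CJ^{-\min(s,1)}$ of its histogram in $L_1$. We can therefore fix $J$ so that $|Ax|_1\ge\kappa|x|/2$ for all $x$.

The triples $\psi=(\alpha,G,A)$ form a compact set $\mathcal K$, invariant under relabelling. Put $w_i=\sum_j\alpha_j\tilde G_{ij}a_j$. Let $\Phi(\psi)$ be the triple (5.4) with $a_i$ in place of $f_i$. We claim that, on $\mathcal K$,
$$\min_\pi|\pi\psi'-\psi|\le C|\Phi(\psi')-\Phi(\psi)|.\tag{5.5}$$

By the argument of Section 5.4, $\Phi$ is injective up to relabelling. Its differential is also injective, on directions along which the columns of $A$ keep sum one. To see this, suppose the derivative of $\Phi$ vanishes in such a direction, denoted by a dot. Let $(w_i^*)$ be the basis dual to $(w_i)$ in their span. Contracting both outer factors of the third component with $w_i^*$ gives
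$$2(w_i^{*\top}\dot w_i)\,\alpha_ia_i+\dot\alpha_ia_i+\alpha_i\dot a_i=0.$$
So $\dot a_i$ is proportional to $a_i$. Its coordinates sum to zero, hence $\dot a_i=0$. The first component of $\Phi$ then gives $\dot\alpha=0$, and the second gives $\dot G=0$.

If (5.5) failed, there would be a sequence of pairs violating it with constants tending to infinity. Along a subsequence and after relabelling, both members would converge to the same point. A limit of their normalized differences would lie in the kernel of the differential at that point. This contradiction proves (5.5).

The entries of $\Phi(\psi)$ are polynomials in moments $t_T^\theta(u)$ of trees with at most two edges. Substituting the estimates $\hat t_T(u)$, truncated to $[-1,1]$, gives $\hat\Phi$. Let $\hat\psi$ minimize $|\Phi(\cdot)-\hat\Phi|$ over $\mathcal K$. By Proposition 2.2 and (5.5),
$$\mathbb E\min_\pi|\pi\hat\psi-\psi|\le C(n\bar\lambda^2)^{-1/2}.\tag{5.6}$$
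This proves the bound for the weights.

Let $\gamma_i(\psi)=w_i^*/\alpha_i$, which is bounded and Lipschitz on $\mathcal K$, and set $\hat\gamma_i=\gamma_i(\hat\psi)$. The estimate (3.1) equals $\hat\gamma_i^\top\hat F$, where
$$\hat F(t)=\frac1{n(n-1)}\sum_{\ell\ne m}K_h(t,Y_\ell)\Big(1+\frac{X_\ell^\top X_m}{\Delta^2}\Big)U(Y_m).$$
We have $\mathbb E\hat F=\sum_j\alpha_j(K_h*f_j)\,w_j$, and therefore $\gamma_i^\top\mathbb E\hat F=K_h*f_i$. This function is within $Ch^s$ of $f_i$ in $L_1$.

The summand of $\hat F(t)$ has second moment at most $Cp/h$. Its conditional expectations given one observation have second moments at most $C/h$. So each coordinate of $\hat F(t)$ has variance at most
$$C\,(n^{-1}+pn^{-2})/h\le C/(n\bar\lambda h).$$
Moreover, $\hat F$ vanishes outside $[-1,2]$. After the relabelling in (5.6),
$$\|\hat f_i-f_i\|_1\le C\|\hat F-\mathbb E\hat F\|_1+C|\hat\gamma_i-\gamma_i|+Ch^s.$$
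Taking the maximum over $i$ and then expectations, with $h=(n\bar\lambda)^{-1/(2s+1)}$, proves the bound for the components.

**Lower bounds.** Fix a base point with $\alpha_i=1/M$ and $G=\mathrm{Id}/2$. Take linearly independent $C^\infty$ densities $f_i$, positive exactly on $(0,1)$, with $f_2\le2f_1$. For large $L$ and small $\kappa$, all the small perturbations below belong to the class.

Let $\mathcal D$ be the Kullback–Leibler divergence between the laws of $(I,Y)$ under two parameters. Revealing the labels in $Q_T^\theta$ gives
$$\eta_k\le(k+1)\mathcal D+Ck\max_{i,j}|G_{ij}-G_{ij}'|^2.\tag{5.7}$$

*The term $(n\bar\lambda^2)^{-1/2}$.* Let $\mathbf p=(\alpha_if_i)_i$. Define $\mathbf p'=R\mathbf p$ by
$$p_1'=p_1+\varepsilon p_2,\qquad p_2'=(1-\varepsilon)p_2,\qquad p_i'=p_i\quad(i>2),\tag{5.8}$$
and put $G'=(R^{-1})^\top GR^{-1}$. The mixture density is unchanged, and so is the one-edge density $\mathbf p(y)^\top G\,\mathbf p(y')$. Thus $\eta_1=0$.

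The weight $\alpha_1$ moves by $\varepsilon/M$. The density $f_1'=(f_1+\varepsilon f_2)/(1+\varepsilon)$ is at distance at least $c\varepsilon$ from every $f_j$. Also $\mathcal D\le4\varepsilon^2$, so (5.7) gives $\eta_k\le Ck\varepsilon^2$.

For $\lambda$ below a small constant, it follows that $D\le Cn\lambda^2\varepsilon^2$. Take $\varepsilon=c\min\{1,(n\bar\lambda^2)^{-1/2}\}$. Theorem 2.2 bounds the total variation distance by $1/2$, and Le Cam's lemma gives the lower bound $c\varepsilon$ for both losses. For larger $\lambda$, keep $G'=G$ instead. The divergence between the two samples is then at most $n\mathcal D$, and the same conclusion holds.

*The term $(n\bar\lambda)^{-s/(2s+1)}$.* Let $N=\lceil(n\bar\lambda)^{1/(2s+1)}\rceil$. Take a nonzero $C^\infty$ function $\beta$ with integral zero, supported in $[0,1/2]$. Place $N$ bumps $\beta_a(y)=cN^{-s}\beta(N(y-y_a))$ with disjoint interiors of supports in $[1/4,3/4]$. For $\sigma\in\{0,1\}^N$, add $\sum_a\sigma_a\beta_a$ to $f_1$ and subtract it from $f_2$. The mixture density is unchanged.

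For small $c$, the loss between two of these parameters is attained by the identity permutation. It is a constant times $N^{-s-1}$ times their Hamming distance. Neighbors satisfy $\mathcal D\le Cc^2N^{-2s-1}$.

For small $\lambda$, (5.7) gives $D\le Cn\lambda\mathcal D\le Cc^2$. For larger $\lambda$, we have $n\mathcal D\le Cc^2$. In both cases, neighbors are within $1/2$ in total variation. Assouad's lemma gives the lower bound $cN^{-s}$, as required.

**The general model.** The class is compact. Its order is at most $2$ by Proposition 3.1, and the pair built from (5.8) shows that it equals $2$. By Theorem 2.1, it only remains to prove that $R_n\to0$ forces $\Delta\to\infty$.

Start from the Gaussian law at the base point. Define $I'$ by turning the label $2$ into $1$ with probability $\varepsilon=ce^{-\Delta}$, independently of everything else. Then $X=\mu_{I'}+\xi'$. Since $|\mu_1-\mu_2|=\Delta$, every unit vector $v$ satisfies
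$$\|v^\top\xi'\|_{L_q}\le q+\Delta e^{-\Delta/q}\le2q.$$
So $(Y,X,I')$ belongs to the general model, with components (5.8) and the same $G$. The law of $(Y,X)$ is unchanged, while the mixing measure moves by at least $c\varepsilon$. Hence $R_n\ge ce^{-\Delta}$. ∎
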